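# A Short Proof of the Uniform-PAC Bound for Infinite-horizon Discounted Linear Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online reinforcement learning in infinite-horizon discounted linear kernel MDPs. Chen, He and Gu (2022) proved that their algorithm UPAC-UCLK has uniform-PAC sample complexity $\widetilde O\big(d^2/((1-\gamma)^4\epsilon^2)+1/((1-\gamma)^6\epsilon^2)\big)$, for feature dimension $d$, discount factor $\gamma$ and accuracy $\epsilon$. We give a much shorter proof of this bound, for the same algorithm and the same parameters. The proof controls the motion of the confidence sets by one triangle inequality in the dual norm. It then counts suboptimal steps directly from a one-step Bellman inequality, which is never unrolled. Beyond textbook facts, we use only the standard confidence bound for ridge regression and Ville's inequality.

## 1. Introduction

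In reinforcement learning (RL) with an infinite-horizon discounted Markov decision process (MDP), the agent learns along a single trajectory that is never restarted. A classical performance measure is the number of steps at which its policy is more than $\epsilon$ below optimal (Kakade, 2003). A *uniform-PAC* guarantee (Dann et al., 2017) bounds this number for all $\epsilon$ at once, and so implies both a regret bound and convergence to optimal behavior.

Chen et al. (2022) obtained the first such guarantee for discounted MDPs with linear function approximation. Their algorithm, UPAC-UCLK, keeps confidence sets at many levels and replans at every step. Its analysis is long for two reasons.

First, consecutive value functions must be compared. The original proof traces two runs of value iteration backwards, locates a point on the relative boundary of a convex body, and follows the center and the shape of each ellipsoid separately.

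Second, one-step errors must be turned into a count of suboptimal steps. The original proof unrolls a recursion to a depth depending on $\epsilon$, sets aside time windows that contain a low level, and applies the Azuma–Hoeffding inequality at each lag. It then solves an inequality with the unknown count on both sides. This leads us to ask:

*Does the guarantee of UPAC-UCLK need either of these arguments?*

We show that it needs neither. The simplifications are the following.

- **Consecutive value functions.** We measure a parameter by its residual in the normal equations of ridge regression. A sample adds one term to this residual, and the coefficient of that term is bounded for every feasible parameter. The resulting inequality (6.1) handles both the update of existing levels and the creation of new ones. With a comparison principle for value iteration, it replaces Part III of the original proof and Lemmas A.2, A.3 and D.2 there.
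- **Counting suboptimal steps.** We subtract a threshold of order $\epsilon$ from the optimistic gap and take the positive part. The new process obeys the same one-step recursion, but its errors have a finite sum with a deterministic bound. One supermartingale per threshold then bounds the count. This replaces the unrolling in Part I of the original proof, Parts II and IV, and Lemma D.3 there.

Section 2 discusses earlier work and the ideas we borrow. Sections 3 and 4 give the setting and the algorithm, and Section 5 states the theorem. Section 6 presents the lemmas and shows how they fit together, and Section 7 concludes. The appendices contain the complete proofs.

**Notation** Vectors and matrices are in bold. For positive definite $\boldsymbol\Sigma$, let $\|\mathbf x\|_{\boldsymbol\Sigma}=(\mathbf x^\top\boldsymbol\Sigma\mathbf x)^{1/2}$. We write $x_+=\max\{x,0\}$, and inequalities between functions are pointwise. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

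## 2. Related Work

### 2.1. Infinite-horizon Discounted MDPs

Sample complexity bounds for tabular discounted MDPs were proved by Kakade (2003), Lattimore & Hutter (2012), Dong et al. (2019) and Zhang et al. (2020), among others. The counting argument of Chen et al. (2022) follows Dong et al. (2019).

Our counting argument is closest to that of Zhang et al. (2020), who reduce sample complexity to a sum of clipped Bellman errors. Clipping was used earlier for episodic regret by Simchowitz & Jamieson (2019). The reduction of Zhang et al. (2020) unrolls the Bellman equation and uses the fact that their policy changes rarely. We clip the gap itself, so neither step is needed.

For linear kernel MDPs, Zhou et al. (2021) proved a regret bound for UCLK, which replans only at the start of an epoch. For infinite-horizon problems with linear structure, Moulin & Neu (2023) and Hong & Tewari (2025) stabilize planning by modifying value iteration. We leave the planner of UPAC-UCLK unchanged.

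### 2.2. Uniform-PAC Guarantees in RL

Dann et al. (2017) introduced the uniform-PAC criterion for episodic tabular MDPs. He et al. (2021) achieved it for linear bandits and episodic linear MDPs by splitting the data into levels, and Wu et al. (2023) extended this scheme to classes of bounded eluder dimension.

The closest work to ours is Chen et al. (2022), and we know of no other proof of their theorem. The algorithm and the theorem are theirs. We also keep several of their ideas: splitting the one-step error into a bonus and a change of value function, moving a parameter toward the true one, comparing design matrices across levels, and noting that very high levels impose no constraint. Our Lemmas 6.1 and 6.2 correspond to their lemmas with the same numbers. We prove the first without their induction over levels, and the second as they do. None of their results is assumed.

The remaining tools are standard. The comparison principle is a basic fact of dynamic programming (Puterman, 1994). Measuring the residual of an estimating equation in the inverse design norm is familiar from generalized linear bandits (Filippi et al., 2010). Our supermartingale is of the kind behind multiplicative Chernoff bounds for adapted sequences (Freedman, 1973).

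## 3. Preliminaries

Consider an MDP with state space $\mathcal S$, action space $\mathcal A$, discount factor $\gamma\in(0,1)$, known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and unknown transition kernel $\mathbb P$. Put
$$H=1/(1-\gamma),\qquad\text{so that}\qquad 1+\gamma H=H.$$
Let $\mathcal V$ be the set of measurable functions $\mathcal S\to[0,H]$, and let $\mathbb PV(s,a)=\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V(s')$. As usual, we assume that maxima over actions are attained and that the functions computed by the algorithm are measurable.

A deterministic learning algorithm is a history-dependent policy $\pi$. Let $\mathcal F_t=\sigma(s_1,a_1,\dots,s_t,a_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The value of the algorithm at step $t$ is $V_t^\pi(s_t)=\mathbb E_t\sum_{k\ge0}\gamma^k r(s_{t+k},a_{t+k})$. This value and the optimal value function $V^*$ lie in $[0,H]$ and satisfy the Bellman equations
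$$V_t^\pi(s_t)=r(s_t,a_t)+\gamma\,\mathbb E_tV_{t+1}^\pi(s_{t+1}),\qquad V^*(s)=\max_a\,(r+\gamma\mathbb PV^*)(s,a).\tag{3.1}$$

**Definition 3.1** (Linear Kernel MDP; Zhou et al., 2021). The MDP is a *linear kernel MDP* if $\mathbb P(s'|s,a)=\langle\boldsymbol\phi(s'|s,a),\boldsymbol\theta^*\rangle$ for a known map $\boldsymbol\phi$ into $\mathbb R^d$ and an unknown $\boldsymbol\theta^*$ with $\|\boldsymbol\theta^*\|_2\le\sqrt d$. In addition, for every $V:\mathcal S\to[0,c]$, the vector $\boldsymbol\phi_V(s,a)=\int\boldsymbol\phi(s'|s,a)V(s')\,\mathrm ds'$ must satisfy $\|\boldsymbol\phi_V(s,a)\|_2\le c\sqrt d$.

Let $\mathcal B$ consist of all $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2\le\sqrt d$ such that $\langle\boldsymbol\phi(\cdot|s,a),\boldsymbol\theta\rangle$ is a probability distribution for every $(s,a)$. Each of these constraints is convex, so $\mathcal B$ is a convex set containing $\boldsymbol\theta^*$. For $\boldsymbol\theta\in\mathcal B$, the number $\langle\boldsymbol\theta,\boldsymbol\phi_V(s,a)\rangle$ is an average of $V$.

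**Definition 3.2** (Uniform-PAC; Dann et al., 2017; Chen et al., 2022). Let $\Delta_t=V^*(s_t)-V_t^\pi(s_t)$ and $N_\epsilon=\#\{t\ge1:\Delta_t>\epsilon\}$. An algorithm is *uniform-PAC* with sample complexity $\Gamma$ if, with probability at least $1-\delta$, the bound $N_\epsilon\le\Gamma(1/\epsilon,\log(1/\delta))$ holds for all $\epsilon>0$ simultaneously.

## 4. The UPAC-UCLK Algorithm

This section restates Algorithms 1 and 2 of Chen et al. (2022) in operator form. The inputs are a regularizer $\lambda\ge1$, radii $\beta^l$ and iteration counts $U_t$. Levels $l$ are positive integers. Set
$$l_0=\log_2(\sqrt d\,H),\qquad \bar l=\max\{l,l_0\},\qquad C_0=3\lceil l_0\rceil+6,\qquad L_1=0.$$
Step $t$ produces a feature $\mathbf x_t$, a response $y_t$ and a level $l_t$ as follows.

### 4.1. Planning

Sample $\tau$ has weight $w_\tau^l=2^{l_\tau-l}\,\mathbb 1\{l_\tau\le l\}$ at level $l$. For every $l\ge1$, define
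$$\boldsymbol\Sigma_t^l=\lambda\mathbf I+\sum_{\tau<t}w_\tau^l\mathbf x_\tau\mathbf x_\tau^\top,\qquad \mathbf b_t^l=\sum_{\tau<t}w_\tau^l\,y_\tau\mathbf x_\tau,$$
$$\rho_t^l(\boldsymbol\theta)=\big\|\boldsymbol\theta-(\boldsymbol\Sigma_t^l)^{-1}\mathbf b_t^l\big\|_{\boldsymbol\Sigma_t^l},\qquad \mathcal K_t^l=\{\boldsymbol\theta\in\mathcal B:\rho_t^l(\boldsymbol\theta)\le\beta^l\}.$$
The original pseudocode stores only the levels $l\le4L_t+C_0$, and it initializes a new level by halving the data of the level below. This gives exactly the sums above: when level $l$ is created, all past samples have $l_\tau<l$ and hence $w_\tau^l=w_\tau^{l-1}/2$.

### 4.2. Multi-Level Extended Value Iteration

For $V\in\mathcal V$, define
$$\mathbb Q_t^lV(s,a)=r(s,a)+\gamma\sup_{\boldsymbol\theta\in\mathcal K_t^l}\langle\boldsymbol\theta,\boldsymbol\phi_V(s,a)\rangle,\qquad \mathbb T_tV(s)=\max_a\min_{l\le4L_t+C_0}\mathbb Q_t^lV(s,a),$$
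with $\mathbb Q_t^lV\equiv H$ if $\mathcal K_t^l$ is empty. The planner starts from $V_t^{(0)}\equiv H$ and iterates $V_t^{(u+1)}=\mathbb T_tV_t^{(u)}$. It returns $V_t=V_t^{(U_t)}$ and $Q_t^l=\mathbb Q_t^lV_t^{(U_t-1)}$.

### 4.3. Execution

The agent plays $a_t\in\arg\max_a\min_{l\le L_t}Q_t^l(s_t,a)$, with ties broken by a fixed rule and $a_1$ arbitrary. It observes $s_{t+1}$ and records $\mathbf x_t=\boldsymbol\phi_{V_t}(s_t,a_t)$ and $y_t=V_t(s_{t+1})$. Since $\mathbb T_t$ maps $\mathcal V$ into itself, we always have $V_t\in\mathcal V$. Therefore
$$\|\mathbf x_t\|_2\le\sqrt d\,H,\qquad \mathbb E_ty_t=\langle\boldsymbol\theta^*,\mathbf x_t\rangle,\qquad |\langle\boldsymbol\theta,\mathbf x_t\rangle-y_t|\le H\quad\text{for all }\boldsymbol\theta\in\mathcal B.\tag{4.1}$$

### 4.4. Level Selection

The level $l_t$ is the least $l\le L_t$ with $\|\mathbf x_t\|_{(\boldsymbol\Sigma_t^l)^{-1}}>2^{l_0-l}$, or $L_t+1$ if there is none. Then $L_{t+1}=\max\{L_t,l_t\}$. Note that $l_t$ is $\mathcal F_t$-measurable.

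For the analysis, put $\alpha_t=H2^{-l_t}$. If $\alpha_t\le1/2$, then $l_t\ge2$ because $H>1$, and the selection rule gives
$$1\le l_t-1\le L_t,\qquad \|\mathbf x_t\|_{(\boldsymbol\Sigma_t^{l_t-1})^{-1}}\le2^{l_0-l_t+1}=2\sqrt d\,\alpha_t.\tag{4.2}$$

## 5. Main Results

The following is Theorem 5.1 of Chen et al. (2022), with the logarithms and the dependence on $\lambda$ written out.

**Theorem 5.1.** Let $\delta\in(0,1)$ and $\lambda\ge1$. Run UPAC-UCLK on any linear kernel MDP with
$$U_t=\big\lceil H\log\big(t(t+1)\big)\big\rceil,\qquad \beta^l=2H\Big(3\sqrt{d\,\bar l}+2\sqrt{\log(1/\delta)}\Big)+2\sqrt{d\lambda}.\tag{5.1}$$
Then $N_\epsilon=0$ for $\epsilon\ge H$. With probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,H)$,
$$N_\epsilon=O\bigg(\frac{\iota}{\epsilon^2}\Big[H^6+H^4\big(d^2\iota+d\log(1/\delta)\big)+\lambda d^2H^2\Big]\bigg),\qquad \iota=\log\frac{2d\lambda H^2\log(e/\delta)}{\epsilon}.\tag{5.2}$$
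In particular, for constant $\lambda$, and more generally for $\lambda=O(H^2)$,
$$N_\epsilon=\widetilde O\bigg(\frac1{(1-\gamma)^6\epsilon^2}+\frac{d^2+d\log(1/\delta)}{(1-\gamma)^4\epsilon^2}\bigg).$$

**Remark 5.2.** The term involving $\lambda$ is not a loss. It also appears in the last display of the original proof, where it is absorbed into $\widetilde O(\cdot)$.

**Corollary 5.3.** For constant $\lambda$, with probability at least $1-\delta$ and for all $T\ge1$,
$$\mathrm{Regret}(T):=\sum_{t=1}^T\Delta_t=\widetilde O\bigg(\frac{d+\sqrt{d\log(1/\delta)}}{(1-\gamma)^2}\sqrt T+\frac{\sqrt T}{(1-\gamma)^3}\bigg).$$

## 6. Proof Sketch of the Main Results

We state the lemmas here and prove them in Appendix B. The first two describe the regression problem at each level.

**Lemma 6.1.** Let $M_l=11\,\bar l\,4^{\bar l}/H^2$. On every trajectory and for every $l\ge1$, at most $M_l$ steps have $l_t=l$, and $\sum_tw_t^l\le2M_l$.

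**Lemma 6.2.** Let $\mathcal E_t\in\mathcal F_t$ be the event that $\rho_t^l(\boldsymbol\theta^*)\le\beta^l/2$ for all $l\ge1$. Then $\mathcal E=\bigcap_t\mathcal E_t$ has probability at least $1-\delta/3$.

The next lemma contains everything we need about value iteration.

**Lemma 6.3.** For every $t$, the following hold.

(a) $V_t\le\mathbb T_tV_t+\gamma^{U_t}$, and $Q_t^l\le\mathbb Q_t^lV_t+\gamma^{U_t}$ for all $l$.

(b) If $V\in\mathcal V$, $c\ge0$ and $V\le\mathbb T_tV+c$, then $V\le V_t+Hc$.

(c) On $\mathcal E_t$, we have $V^*\le V_t$.

By parts (a) and (b), comparing $V_t$ with $V_{t+1}$ reduces to comparing $\mathbb T_t$ with $\mathbb T_{t+1}$. For this we write
$$\rho_t^l(\boldsymbol\theta)=\|\boldsymbol\Sigma_t^l\boldsymbol\theta-\mathbf b_t^l\|_{(\boldsymbol\Sigma_t^l)^{-1}}.$$
Step $t$ adds $w_t^l(\langle\boldsymbol\theta,\mathbf x_t\rangle-y_t)\mathbf x_t$ to the vector inside the norm. The norm itself can only shrink, as $(\boldsymbol\Sigma_{t+1}^l)^{-1}\preceq(\boldsymbol\Sigma_t^l)^{-1}$. The triangle inequality and (4.1) therefore prove
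$$\rho_{t+1}^l(\boldsymbol\theta)\le\rho_t^l(\boldsymbol\theta)+Hw_t^l\|\mathbf x_t\|_{(\boldsymbol\Sigma_t^l)^{-1}}\qquad\text{for all }\boldsymbol\theta\in\mathcal B\text{ and all }t,l.\tag{6.1}$$

**Lemma 6.4.** Suppose that $\mathcal E_t$ holds and $\alpha_t\le1/2$. Then, whatever the next state $s_{t+1}$ is, $\mathbb T_tV\le\mathbb T_{t+1}V+\alpha_tH$ for all $V\in\mathcal V$.

Lemmas 6.3 and 6.4 yield a Bellman inequality along the trajectory, with an error determined by the level and the time. Define
$$G_l=3\sqrt d\,H\beta^l+H^3,\qquad \eta_l=2^{-l}G_l.$$

**Lemma 6.5.** On $\mathcal E_t$,
$$V_t(s_t)\le r(s_t,a_t)+\gamma\,\mathbb E_tV_{t+1}(s_{t+1})+\eta_{l_t}+\frac H{t(t+1)}.$$

The last lemma sums such inequalities over infinite time. It does not involve the MDP.

**Lemma 6.6.** Let $Z_t\in[0,H]$ be $\mathcal F_t$-measurable for each $t\ge1$, and let $p\in(0,1)$. With probability at least $1-p$,
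$$\sum_{t\ge1}Z_t\le2H\sum_{t\ge1}\big(Z_t-\gamma\,\mathbb E_tZ_{t+1}\big)_++2H^3\log(e/p).$$

*Proof sketch of Theorem 5.1.* Choose a level $m$ with $H\eta_m\approx\epsilon/2$, and let $Z_t=(V_t(s_t)-V_t^\pi(s_t)-H\eta_m)_+$. The shift by $H\eta_m$ cancels the error $\eta_{l_t}$ of Lemma 6.5 whenever $l_t>m$. By Lemma 6.1, the remaining errors have a finite sum, so Lemma 6.6 bounds $\sum_tZ_t$. Every step with $\Delta_t>\epsilon$ contributes at least $\epsilon/2$ to this sum. Appendix A carries out the computation. □

## 7. Conclusions

We gave a short proof of the uniform-PAC guarantee of UPAC-UCLK, with no change to the algorithm, its parameters or the bound. The counting argument uses only optimism, a one-step Bellman inequality and the sizes of the levels, so it may be useful for other algorithms that replan at every step. The term of order $(1-\gamma)^{-6}$ remains. It comes solely from the quantity $\alpha_tH^2$ in (B.4), so a sharper form of that inequality would improve it.

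## A. Proof of the Main Results

### A.1. Proof of Theorem 5.1

Since $\Delta_t\le H$, only $\epsilon<H$ needs attention. By (5.1), $G_l\le G_{l+1}\le\sqrt2\,G_l$, so $\eta_l$ decreases to $0$.

**Part I: The clipped gap.** Let $D_t=V_t(s_t)-V_t^\pi(s_t)$. For each integer $m\ge1$, let $Z_t^m=(D_t-H\eta_m)_+\in[0,H]$, and apply Lemma 6.6 to this process with $p=4^{-m}\delta$. With probability at least $1-2\delta/3$, all these conclusions hold together with $\mathcal E$. We work on this event, which does not depend on $\epsilon$.

Subtract the first equation of (3.1) from Lemma 6.5, and use $H\eta_m=\eta_m+\gamma H\eta_m$:
$$D_t-H\eta_m\le\gamma\,\mathbb E_t[D_{t+1}-H\eta_m]+(\eta_{l_t}-\eta_m)+\frac H{t(t+1)}.$$
Taking positive parts gives
$$Z_t^m\le\gamma\,\mathbb E_tZ_{t+1}^m+\eta_{l_t}\mathbb 1\{l_t\le m\}+\frac H{t(t+1)}.$$
Lemmas 6.6 and 6.1 now show that, for every $m$,
$$\sum_{t\ge1}Z_t^m\le2H\sum_{l=1}^mM_l\eta_l+2H^2+2H^3\log(e4^m/\delta).\tag{A.1}$$

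**Part II: The choice of level.** Given $\epsilon\in(0,H)$, let $m$ be the least level with $H\eta_m\le\epsilon/2$. By Lemma 6.3(c), $D_t\ge\Delta_t$. Hence $\Delta_t>\epsilon$ implies $Z_t^m>\epsilon/2$, and the left side of (A.1) is at least $\epsilon N_\epsilon/2$.

It remains to evaluate the right side. We have $2^m\ge2HG_m/\epsilon>2G_m\ge36dH^2=36\cdot4^{l_0}$. In particular $m\ge2$ and $m\ge l_0$. Minimality of $m$ gives
$$2^m\le4HG_m/\epsilon.\tag{A.2}$$
For $l\le m$ we have $\bar l\le m$ and $4^{\bar l}\le4^l+2^m$. Thus
$$\sum_{l=1}^mM_l\eta_l\le\frac{11mG_m}{H^2}\sum_{l=1}^m\big(2^l+2^{m-l}\big)\le\frac{33mG_m2^m}{H^2}\le\frac{132\,mG_m^2}{H\epsilon}.$$
The last two terms of (A.1) total at most $2H^3(4m+\log(1/\delta))$. This is at most $G_m^2/\epsilon$, because $\epsilon<H$ and $G_m^2\ge36H^4(9m+4\log(1/\delta))$. Therefore
$$N_\epsilon\le530\,mG_m^2/\epsilon^2.$$
Inserting $G_m\le2^{m/2}G_1$ into (A.2) gives $m\le2\log_2(4HG_1/\epsilon)=O(\iota)$. Since $m\ge l_0$, we also have $G_m^2=O\big(H^6+H^4(d^2m+d\log(1/\delta))+\lambda d^2H^2\big)$. This proves (5.2). □

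### A.2. Proof of Corollary 5.3

We use the conversion of Dann et al. (2017). By (5.2), $N_\epsilon\le\Lambda/\epsilon^2$ for all $\epsilon\ge1/T$, where $\Lambda=\widetilde O\big(H^6+H^4(d^2+d\log(1/\delta))\big)$. Hence
$$\sum_{t=1}^T\Delta_t\le\int_0^\infty\min\{T,N_\epsilon\}\,\mathrm d\epsilon\le1+\int_0^\infty\min\{T,\Lambda/\epsilon^2\}\,\mathrm d\epsilon=1+2\sqrt{\Lambda T}.\qquad\square$$

## B. Proof of Lemmas in Section 6

We use the elementary inequality $x\le2^x$ several times.

### B.1. Proof of Lemma 6.1

The AM–GM inequality for eigenvalues, (4.1) and $\lambda\ge1$ give, for all $t$ and $i$,
$$\det(\boldsymbol\Sigma_t^i/\lambda)\le\Big(1+H^2\sum_{\tau<t}w_\tau^i\Big)^d.\tag{B.1}$$
Fix $t$ and $l$. Among the levels $1,\dots,l$, let $j$ be one selected most often before time $t$, say $n$ times. Summing a geometric series gives $\sum_{\tau<t}w_\tau^i\le2n$ for every $i\le l$. So it suffices to show $n\le M_l$, and we may assume $n\ge1$.

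Put $q=4^{l_0-\bar l}\in(0,1]$. The case $l_\tau=j=L_\tau+1$ occurs at most once. Every other step with $l_\tau=j$ has $\|\mathbf x_\tau\|^2_{(\boldsymbol\Sigma_\tau^j)^{-1}}>4^{l_0-j}\ge q$, so it multiplies $\det\boldsymbol\Sigma^j$ by at least $1+q\ge2^q$. No step decreases this determinant. Hence $2^{q(n-1)}\le(1+2H^2n)^d$ by (B.1).

Let $z=qn/d=H^2n4^{-\bar l}$. Taking $d$-th roots yields
$$2^{z-1}\le1+2z\,4^{\bar l}\le4^{\bar l+1}\cdot\frac{1+z}2\le2^{2\bar l+2+(1+z)/2}.$$
Thus $z\le4\bar l+7\le11\bar l$, which says $n\le M_l$. □

### B.2. Proof of Lemma 6.2

Fix $l$ and apply Lemma C.1 with $\mathbf X_\tau=(w_\tau^l)^{1/2}\mathbf x_\tau$, $Y_\tau=(w_\tau^l)^{1/2}y_\tau$ and $p=4^{-l}\delta$. The weights are $\mathcal F_\tau$-measurable and at most $1$. By (4.1), the noise is therefore conditionally centered and bounded by $H$, hence $H$-sub-Gaussian. By (B.1) and Lemma 6.1,
$$\log\det(\boldsymbol\Sigma_t^l/\lambda)+2\log4^l\le d\log\big(1+22\cdot8^{\bar l}\big)+l\log16\le d\,\bar l\,\log(184\cdot16)\le9d\,\bar l.$$
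So with probability at least $1-4^{-l}\delta$, for all $t$,
$$\rho_t^l(\boldsymbol\theta^*)\le H\sqrt{9d\,\bar l+2\log(1/\delta)}+\sqrt{d\lambda}\le\beta^l/2.$$
A union bound over $l\ge1$ finishes the proof. □

### B.3. Proof of Lemma 6.3

Every $\boldsymbol\theta\in\mathcal B$ defines a transition kernel. So for $V,V'\in\mathcal V$ and $c\ge0$,
$$V\le V'+c\quad\Longrightarrow\quad\mathbb Q_t^lV\le\mathbb Q_t^lV'+\gamma c\ \text{ and }\ \mathbb T_tV\le\mathbb T_tV'+\gamma c.\tag{B.2}$$
This remains true if some $\mathcal K_t^l$ is empty, since $\mathbb Q_t^l$ is then constant.

(a) We have $V_t^{(1)}\ge\gamma H=V_t^{(0)}-1$. By (B.2) and induction, $V_t^{(u)}\le V_t^{(u+1)}+\gamma^u$ for all $u\ge0$. Take $u=U_t-1$ and apply (B.2) once more.

(b) Clearly $V\le V_t^{(0)}+Hc$. If $V\le V_t^{(u)}+Hc$, then (B.2) gives $V\le\mathbb T_tV+c\le V_t^{(u+1)}+\gamma Hc+c=V_t^{(u+1)}+Hc$.

(c) On $\mathcal E_t$, every $\mathcal K_t^l$ contains $\boldsymbol\theta^*$, so $V^*\le\mathbb T_tV^*$ by (3.1). Apply (b) with $c=0$. □

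### B.4. Proof of Lemma 6.4

Write $\alpha=\alpha_t$, $j=l_t-1$ and $L=L_t$. By (4.2), $1\le j\le L$. On $\mathcal E_t$, every $\mathcal K_t^l$ contains $\boldsymbol\theta^*$.

**Step 1: Each level changes little.** We claim that the increment in (6.1) is at most $\alpha\beta^l/2$ for every $l$. For $l\le j$ it is zero. For $l>j$, the weights satisfy $w_\tau^l\ge2^{j-l}w_\tau^j$, so $\boldsymbol\Sigma_t^l\succeq2^{j-l}\boldsymbol\Sigma_t^j=(w_t^l/2)\boldsymbol\Sigma_t^j$. By (4.2) and $\beta^l\ge6H\sqrt d$,
$$Hw_t^l\|\mathbf x_t\|_{(\boldsymbol\Sigma_t^l)^{-1}}\le H\sqrt{2w_t^l}\cdot2\sqrt d\,\alpha\le3H\sqrt d\,\alpha\le\alpha\beta^l/2.$$
Given $\boldsymbol\theta\in\mathcal K_t^l$, let $\boldsymbol\theta'=(1-\alpha)\boldsymbol\theta+\alpha\boldsymbol\theta^*\in\mathcal B$. By (6.1), the convexity of $\rho_t^l$ and the definition of $\mathcal E_t$,
$$\rho_{t+1}^l(\boldsymbol\theta')\le(1-\alpha)\beta^l+\alpha\beta^l/2+\alpha\beta^l/2=\beta^l.$$
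So $\boldsymbol\theta'\in\mathcal K_{t+1}^l$, whatever $s_{t+1}$ is. Also $\langle\boldsymbol\theta-\boldsymbol\theta',\boldsymbol\phi_V\rangle=\alpha\langle\boldsymbol\theta-\boldsymbol\theta^*,\boldsymbol\phi_V\rangle\le\alpha H$ for $V\in\mathcal V$. Hence $\mathbb Q_t^lV\le\mathbb Q_{t+1}^lV+\alpha H$ for all $l\ge1$.

**Step 2: Levels not yet stored impose no constraint.** Let $l>4L+C_0$. Every $\tau<t$ has $l_\tau\le L$, so $w_\tau^l=2^{L-l}w_\tau^L$. By Lemma 6.1 and $\bar L=\max\{L,l_0\}\le L+l_0$,
$$H^2\sum_{\tau<t}w_\tau^l\le22\cdot8^{\bar L}\,2^{L-l}\le22\cdot2^{4L+3l_0-l}\le22/64<1.$$
For $\boldsymbol\theta\in\mathcal B$, sum (6.1) over the steps before $t$. Using $\rho_1^l(\boldsymbol\theta)\le\sqrt{d\lambda}$ and $\|\mathbf x_\tau\|_{(\boldsymbol\Sigma_\tau^l)^{-1}}\le\sqrt d\,H$, we get $\rho_t^l(\boldsymbol\theta)\le\sqrt{d\lambda}+\sqrt d\le\beta^l$. Thus $\mathcal K_t^l=\mathcal B$, and $\mathbb Q_t^lV\ge\mathbb Q_t^1V$.

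By Step 2, the minimum defining $\mathbb T_tV$ is unchanged when its range is extended to $l\le4L_{t+1}+C_0$. Step 1 then gives $\mathbb T_tV\le\mathbb T_{t+1}V+\alpha H$. □

### B.5. Proof of Lemma 6.5

Note that $\eta_{l_t}=\alpha_t(3\sqrt d\,\beta^{l_t}+H^2)$. If $\alpha_t>1/2$, then $\eta_{l_t}\ge H\ge V_t(s_t)$ and the claim is trivial. So let $\alpha_t\le1/2$ and $j=l_t-1$.

Every $\boldsymbol\theta\in\mathcal K_t^j$ satisfies $\|\boldsymbol\theta-\boldsymbol\theta^*\|_{\boldsymbol\Sigma_t^j}\le3\beta^j/2$ on $\mathcal E_t$. By Cauchy–Schwarz and (4.2), $\langle\boldsymbol\theta-\boldsymbol\theta^*,\mathbf x_t\rangle\le3\sqrt d\,\beta^j\alpha_t$. The choice of $a_t$, Lemma 6.3(a) and (4.1) now give
$$\begin{aligned}V_t(s_t)&\le\max_a\min_{l\le L_t}Q_t^l(s_t,a)\le Q_t^j(s_t,a_t)\\&\le r(s_t,a_t)+\gamma\,\mathbb E_tV_t(s_{t+1})+3\sqrt d\,\beta^j\alpha_t+\gamma^{U_t}.\end{aligned}\tag{B.3}$$
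By Lemmas 6.3(a) and 6.4, $V_t\le\mathbb T_{t+1}V_t+\alpha_tH+\gamma^{U_t}$. Lemma 6.3(b) at time $t+1$ therefore shows that, whatever $s_{t+1}$ is,
$$V_t\le V_{t+1}+\alpha_tH^2+H\gamma^{U_t}.\tag{B.4}$$
Insert (B.4) into the expectation in (B.3). The claim follows from $\beta^j\le\beta^{l_t}$, $1+\gamma H=H$ and $\gamma^{U_t}\le e^{-U_t/H}\le1/(t(t+1))$. □

### B.6. Proof of Lemma 6.6

Let $\kappa=(1+\gamma)/2$, and write
$$A_n=\sum_{t\le n}Z_t,\qquad S_n=\sum_{t\le n}\mathbb E_tZ_{t+1},\qquad R=\sum_{t\ge1}(Z_t-\gamma\,\mathbb E_tZ_{t+1})_+.$$
For $0\le x\le1-\gamma$, we have $e^{-x}\le1-x+x^2/2\le1-\kappa x$. Taking $x=Z_{t+1}/H^2$ gives $\mathbb E_t\exp(-Z_{t+1}/H^2)\le\exp(-\kappa\,\mathbb E_tZ_{t+1}/H^2)$. So $\exp\big((\kappa S_n-\sum_{t\le n}Z_{t+1})/H^2\big)$, $n\ge0$, is a nonnegative supermartingale for $(\mathcal F_{n+1})$ that starts at $1$. By Lemma C.2 and $Z_{n+1}\le H^2$, with probability at least $1-p$,
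$$\kappa S_n\le A_n+H^2\log(e/p)\qquad\text{for all }n.$$
The definition of $R$ gives $A_n\le R+\gamma S_n$. Eliminating $S_n$, we obtain $(\kappa-\gamma)A_n\le R+H^2\log(e/p)$. Since $\kappa-\gamma=1/(2H)$, the lemma follows as $n\to\infty$. □

## C. Auxiliary Lemmas

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorem 2). Let $(\mathcal F_t)$ be a filtration, and let $\mathbf X_t\in\mathbb R^d$ be $\mathcal F_t$-measurable. Let $Y_t=\langle\boldsymbol\theta^*,\mathbf X_t\rangle+\xi_t$, where $\xi_t$ is $\mathcal F_{t+1}$-measurable and $\sigma$-sub-Gaussian conditionally on $\mathcal F_t$. For $\lambda>0$, put $\boldsymbol\Sigma_t=\lambda\mathbf I+\sum_{\tau<t}\mathbf X_\tau\mathbf X_\tau^\top$ and $\widehat{\boldsymbol\theta}_t=\boldsymbol\Sigma_t^{-1}\sum_{\tau<t}Y_\tau\mathbf X_\tau$. For any $p\in(0,1)$, with probability at least $1-p$, for all $t\ge1$,
$$\|\widehat{\boldsymbol\theta}_t-\boldsymbol\theta^*\|_{\boldsymbol\Sigma_t}\le\sigma\sqrt{\log\det(\boldsymbol\Sigma_t/\lambda)+2\log(1/p)}+\sqrt\lambda\,\|\boldsymbol\theta^*\|_2.$$

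**Lemma C.2** (Ville, 1939). Let $(W_n)_{n\ge0}$ be a nonnegative supermartingale with $W_0=1$. For any $p\in(0,1)$, with probability at least $1-p$, we have $W_n\le1/p$ for all $n$.
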